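# Resilient Output Containment Against Composite Attacks: A Short Proof by an Energy Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui, Cao, Basin, Shen, Huang and Gong proposed a twin-layer protocol for output containment of heterogeneous linear multiagent systems. It is designed for denial-of-service (DoS) attacks of limited duration and unbounded actuation attacks with a known derivative bound. This paper gives a short, self-contained proof of their main theorem: under their assumptions and with suitable gains, the containment error is uniformly ultimately bounded (UUB). First, three linear estimates reduce the network to a single follower with a decaying perturbation. Second, one energy inequality bounds the uncompensated attack by the square root of the adaptive gain. This yields UUB and an explicit asymptotic bound, which implies the original bound when the follower's input matrix has full row rank. Finally, two examples show that the original bound can fail without that rank condition, and that the originally printed observer-gain threshold is too small. Twice that threshold suffices.

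**Index Terms:** Adaptive control, containment, denial-of-service attacks, unbounded actuation attacks.

## I. Introduction

Containment control of multiagent systems (MASs) steers the outputs of the followers into the convex hull of the outputs of several leaders. Haghshenas et al. [2] treated heterogeneous linear followers by means of regulator equations. Cui et al. [1] considered the problem under simultaneous DoS, false-data injection (FDI), camouflage and actuation attacks. Their protocol generates reference signals on a secure twin layer (TL) and tracks them on the cyber-physical layer (CPL). Their main result [1, Theorem 4] states that the containment error is UUB.

For the TL, the observers of the leader dynamics and the online solvers of the regulator equations go back to Cai et al. [3]. The DoS duration model is that of De Persis and Tesi [4]. The analysis in [1] combines them through two Lyapunov functions and an estimate over successive attack intervals.

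For the CPL, the usual argument is that an adaptive gain eventually dominates the attack. Cui et al. [1] argue in this way, as do Zuo et al. [5] for a related controller. However, the gain is shown to outgrow the attack only while the feedback signal exceeds a threshold, and the attack can catch up at other times. For another controller, Rajabinezhad and Zuo [6] impose eventual domination as a requirement within their proof. Nematollahi et al. [7] obtain asymptotic recovery, but assume that the exogenous part of the attack is bounded. We know of no other proof of the theorem of [1].

The proof below does not need eventual domination. The contributions are as follows.

1. The adaptive loop is handled by one energy function. When the loop is differentiated, the adaptation term becomes the gradient of a potential and cancels from the energy balance. Hence the uncompensated attack is $O(\sqrt{1+\hat\rho})$, where $\hat\rho$ is the adaptive gain.
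2. The observers, estimators and solvers each take a few lines. The protocol and Assumptions 1–5 are those of [1], and no result of [1] is used.
3. An explicit asymptotic bound is obtained for every follower. Two quantitative statements accompanying the theorem in [1] are false as printed. Its observer-gain threshold lacks a factor of two that its own proof needs (Example 1). Its error bound, which we prove for input matrices of full row rank, fails for a double integrator (Example 2).

Several ingredients are borrowed. The weighted norm in Theorem 2 and the monotonicity used in Step 3 of Theorem 4 come from [1]. Using the velocity in a Lyapunov function is Krasovskii's idea; see [8]. Splitting off stable zero dynamics, and distinguishing bounded from unbounded gains, are standard in high-gain adaptive control; see, e.g., [9].

**Notations:** $\|\cdot\|$ is the Euclidean or induced norm, and $\|x\|_P=(x^TPx)^{1/2}$. The vector of ones is $\mathbf 1$. The symbols $\otimes$, $\operatorname{vec}$ and $(\cdot)^+$ denote the Kronecker product, column stacking and the Moore–Penrose inverse. For an $n\times m$ matrix, $\sigma_{\min}$ is the least of its $\min(m,n)$ singular values. Differential relations hold almost everywhere.

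## II. Preliminaries

### A. Graph Theory

The followers are indexed by $\mathcal F=\{1,\dots,N\}$ and the leaders by $\mathcal L=\{N+1,\dots,N+M\}$. Follower $i$ receives from follower $j$ with weight $a_{ij}\ge0$ and from leader $k$ with weight $g_{ik}\ge0$. Define $\Psi\in\mathbb R^{N\times N}$ by
$$(\Psi x)_i=\sum_{j\in\mathcal F}a_{ij}(x_i-x_j)+\sum_{k\in\mathcal L}g_{ik}x_i. \tag{1}$$

### B. Lemmas and Definitions

**Definition 1** ([8]). A closed-loop signal $e$ is *UUB* if there are $a,b>0$ and $T\ge0$, independent of the initial time $t_0$, such that $\|e(t)\|\le b$ for $t\ge t_0+T$ whenever the initial data have norm at most $a$.

We use Barbalat's lemma [8] in the following form: an integrable Lipschitz function on $[0,\infty)$ tends to zero. The next fact is also standard; see [10].

**Lemma 1.** *Suppose that every follower is reachable from a leader. Then $\Psi^{-1}$ exists and has nonnegative entries, and $\Omega=\Theta\Psi+\Psi^T\Theta$ is positive definite for some positive diagonal $\Theta$.*

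**Proof.** Suppose that $\Psi x\ge0$ entrywise and that $x$ has a negative minimum at $i$. All terms of (1) are nonpositive, so they vanish. Thus $i$ receives from no leader, and all its neighbors attain the minimum too. This contradicts reachability. Hence $\Psi x\ge0$ implies $x\ge0$, which gives the first claim.

Now take $x=\Psi^{-1}\mathbf 1$, $y=\Psi^{-T}\mathbf 1$ and $\Theta=\operatorname{diag}(y_i/x_i)$. The off-diagonal entries of $\Omega$ are nonpositive, and $\Omega x=\Theta\mathbf 1+\mathbf 1$ is positive. So the symmetric matrix $\operatorname{diag}(x)\,\Omega\operatorname{diag}(x)$ is strictly diagonally dominant with positive diagonal, and hence positive definite. ∎

Fix any positive diagonal $\Theta$ with $\Omega>0$, and let $\lambda_\Psi$ be the least real part of an eigenvalue of $\Psi$. If $\Psi x=\lambda x$, then $x^*\Omega x=2\operatorname{Re}\lambda\;x^*\Theta x$. Therefore
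$$\lambda_\Psi\ge\tfrac12\lambda_{\min}(\Omega\Theta^{-1})>0. \tag{2}$$

## III. System Setup and Problem Statement

### A. MAS Group Model

The leaders and followers obey
$$\dot x_k=Sx_k,\quad y_k=Rx_k,\qquad k\in\mathcal L,$$
$$\dot x_i=A_ix_i+B_i(u_i+\chi_i),\quad y_i=C_ix_i,\qquad i\in\mathcal F.$$
Here $x_k\in\mathbb R^q$, $x_i\in\mathbb R^{n_i}$, $u_i\in\mathbb R^{m_i}$, all outputs lie in $\mathbb R^p$, and $\chi_i$ is the actuation attack.

**Assumption 1.** Every follower is reachable from a leader by a directed path.

**Assumption 2.** No eigenvalue of $S$ has negative real part.

**Assumption 3.** Each $(A_i,B_i,C_i)$ is stabilizable and detectable.

**Assumption 4.** For each $i$ and each eigenvalue $\lambda$ of $S$, the matrix $\begin{bmatrix}A_i-\lambda I&B_i\\C_i&0\end{bmatrix}$ has full row rank.

Let $\nu$ be the largest real part of an eigenvalue of $S$, so that $0\le\nu\le\|S\|$.

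### B. Attack Descriptions

*1) DoS attacks.* All edge weights are multiplied by $\theta(t)$, which equals $0$ during an attack and $1$ otherwise. There are $T_0>0$ and $\tau_a>1$ such that
$$\int_\tau^t(1-\theta)\le T_0+\frac{t-\tau}{\tau_a},\qquad t\ge\tau\ge t_0. \tag{3}$$

*2) Actuation attacks.* These may be unbounded, subject to the following condition.

**Assumption 5.** Each $\chi_i$ is Lipschitz, with $\|\dot\chi_i\|\le\bar d$ for a known $\bar d>0$.

*3) FDI and camouflage attacks.* In the model of [1], these corrupt only messages exchanged on the CPL. The protocol uses no such message, so they do not enter the closed loop.

### C. Problem Statement

Put $[\ell_{ik}]=\Psi^{-1}[g_{ik}]$. This matrix is nonnegative, and its rows sum to one because $[g_{ik}]\mathbf 1=\Psi\mathbf 1$. The containment error [1, (11)] has the components
$$e_i=y_i-R\zeta_i^*,\qquad \zeta_i^*=\sum_{k\in\mathcal L}\ell_{ik}x_k.$$
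Thus $R\zeta_i^*$ lies in the convex hull of the leader outputs, and $\dot\zeta_i^*=S\zeta_i^*$.

**Problem ACMCA** ([1]). Design the inputs $u_i$ so that $e$ is UUB under the above attacks.

## IV. Main Results

Assumptions 1–5 and (3) hold throughout. They are invariant under time shifts, so we take $t_0=0$. The *initial data* are the initial values of all agent states, controller states and attacks $\chi_i$. Let their norm be at most $a$, where $a>0$ is arbitrary.

The constants $c$, and those implicit in $O(\cdot)$, depend only on $a$, the system, the design parameters, $T_0$, $\tau_a$ and $\bar d$. A signal *decays* if it is $O(e^{-\beta t})$ for some $\beta>0$ independent of the initial data and of the attack signals. In particular, $e^{-\gamma t}\zeta^*$ decays for every $\gamma>\nu$.

### A. Distributed Observers of the Leader Dynamics

Follower $i$ estimates $\Upsilon=\begin{bmatrix}S\\R\end{bmatrix}$ by $\hat\Upsilon_i=\begin{bmatrix}\hat S_i\\\hat R_i\end{bmatrix}$, where
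$$\dot{\hat\Upsilon}_i=\mu_1\theta\Big(\sum_ja_{ij}(\hat\Upsilon_j-\hat\Upsilon_i)+\sum_kg_{ik}(\Upsilon-\hat\Upsilon_i)\Big),\qquad \mu_1>\frac{\nu}{\lambda_\Psi(1-1/\tau_a)}. \tag{4}$$

**Theorem 1.** *Under (4), $\hat\Upsilon_i-\Upsilon=O(e^{-\gamma t})$ for all $\gamma>\nu$ sufficiently close to $\nu$.*

**Proof.** The stacked error equals $\exp\big(-\mu_1\Psi\int_0^t\theta\big)\otimes I$ times its initial value, and $\int_0^t\theta\ge(1-1/\tau_a)t-T_0$. ∎

### B. Distributed State Estimators

The estimators on the TL are
$$\dot\zeta_i=\hat S_i\zeta_i+\mu_2\theta G\Big(\sum_ja_{ij}(\zeta_j-\zeta_i)+\sum_kg_{ik}(x_k-\zeta_i)\Big), \tag{5}$$
with $G=\mu_2\lambda_{\max}(\Omega^{-1}\Theta)\bar P$. The matrix $\bar P>0$ and the scalars $\mu_2,\alpha_1,\alpha_2>0$ satisfy
$$\bar PS+S^T\bar P-\mu_2^2\bar P^2=-\alpha_1\bar P,\qquad \bar PS+S^T\bar P\le\alpha_2\bar P,\qquad \frac1{\tau_a}<\frac{\alpha_1}{\alpha_1+\alpha_2}. \tag{6}$$

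**Theorem 2.** *Under (4)–(6), the error $\tilde\zeta=\zeta-\zeta^*$ and its derivative decay.*

**Proof.** Put $\tilde S=\operatorname{blkdiag}(\hat S_i-S)$ and $F=I\otimes S-\mu_2\theta\,\Psi\otimes G$. The coupling term in (5) vanishes at $\zeta=\zeta^*$, so
$$\dot{\tilde\zeta}=(F+\tilde S)\tilde\zeta+\tilde S\zeta^*.$$
Let $X=\Theta\otimes\bar P$. Since $\lambda_{\max}(\Omega^{-1}\Theta)\Omega\ge\Theta$, (6) gives
$$XF+F^TX\le\alpha X,\qquad \alpha=-\alpha_1+(\alpha_1+\alpha_2)(1-\theta).$$
In the norm $\|\cdot\|_X$, the transition matrix of $F+\tilde S$ from $\tau$ to $t$ is therefore bounded by
$$\exp\int_\tau^t\big(\tfrac12\alpha+c\|\tilde S\|\big)\le ce^{-\kappa(t-\tau)},\qquad 2\kappa=\alpha_1-\frac{\alpha_1+\alpha_2}{\tau_a}>0.$$
Here we used (3) and Theorem 1. The input $\tilde S\zeta^*$ decays by Theorem 1, so $\tilde\zeta$ and $\dot{\tilde\zeta}$ decay. ∎

### C. Decentralized Regulator Equation Solvers

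Define
$$\Phi_i=I_q\otimes\begin{bmatrix}A_i&B_i\\C_i&0\end{bmatrix}-S^T\otimes\begin{bmatrix}I_{n_i}&0\\0&0\end{bmatrix},\qquad \mathcal R_i=\operatorname{vec}\begin{bmatrix}0\\R\end{bmatrix}.$$
Triangularizing $S^T$ makes $\Phi_i$ block triangular, with the matrices of Assumption 4 on the diagonal. Hence $\Phi_i$ has full row rank.

Let $\hat\Phi_i,\hat{\mathcal R}_i$ be obtained by replacing $S,R$ with $\hat S_i,\hat R_i$. The solver for $\hat\Delta_i=\operatorname{vec}\begin{bmatrix}\hat\Pi_i\\\hat\Gamma_i\end{bmatrix}$ is
$$\dot{\hat\Delta}_i=-\mu_3\hat\Phi_i^T(\hat\Phi_i\hat\Delta_i-\hat{\mathcal R}_i),\qquad \mu_3>\frac{\nu}{\lambda_{\min}(\Phi_i\Phi_i^T)}. \tag{7}$$
Its residual in the true regulator equations is
$$f_i=\Phi_i\hat\Delta_i-\mathcal R_i=\operatorname{vec}\begin{bmatrix}A_i\hat\Pi_i+B_i\hat\Gamma_i-\hat\Pi_iS\\C_i\hat\Pi_i-R\end{bmatrix}.$$

**Theorem 3.** *Under (4) and (7), $\hat\Delta_i=O(1)$, and $f_i$ and $\dot{\hat\Delta}_i$ are $O(e^{-\gamma t})$ for some $\gamma>\nu$.*

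**Proof.** Take $\gamma$ as in Theorem 1 with $\gamma<\mu_3\lambda_{\min}(\Phi_i\Phi_i^T)$, and fix $\Delta_i$ with $\Phi_i\Delta_i=\mathcal R_i$. Then
$$\dot{\hat\Delta}_i=-\mu_3\hat\Phi_i^T\hat\Phi_i(\hat\Delta_i-\Delta_i)+O(e^{-\gamma t}).$$
The first term cannot increase $\|\hat\Delta_i-\Delta_i\|$, so $\hat\Delta_i=O(1)$. Now (7) gives $\dot{\hat\Delta}_i=-\mu_3\Phi_i^Tf_i+O(e^{-\gamma t})$. Hence $\dot f_i=-\mu_3\Phi_i\Phi_i^Tf_i+O(e^{-\gamma t})$, and both estimates follow. ∎

### D. Adaptive Decentralized Controllers

Choose $Q_i,U_i>0$ and $\omega>0$. By stabilizability, the Riccati equation
$$A_i^TP_i+P_iA_i+Q_i-P_iB_iU_i^{-1}B_i^TP_i=0 \tag{8}$$
has a solution $P_i>0$. Put $K_i=-U_i^{-1}B_i^TP_i$, $\epsilon_i=x_i-\hat\Pi_i\zeta_i$ and $s_i=B_i^TP_i\epsilon_i$. The controller of [1] is
$$u_i=\hat\Gamma_i\zeta_i+K_i\epsilon_i-\hat\chi_i,\qquad \hat\chi_i=\hat\rho_i\,\phi(s_i),\qquad \dot{\hat\rho}_i=h(\|s_i\|), \tag{9}$$
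where
$$\phi(s)=\frac{s}{\|s\|+\omega},\qquad h(r)=r+2\omega\min\{1,r/\bar d\}.$$
As usual, we take $\hat\rho_i(0)\ge0$. Remark 2 removes this convention.

To state the bound, put $H_i=B_i(B_i^TP_iB_i)^+$ and $\Lambda_i=I-H_iB_i^TP_i$. Thus $\Lambda_i$ is the $P_i$-orthogonal projection onto $\ker B_i^TP_i$, along the range of $B_i$. Set
$$\lambda_i=\tfrac12\lambda_{\min}(P_i^{-1}Q_i),\qquad b_i=\|C_iH_i\|+\frac{\|C_iP_i^{-1/2}\|\,\|P_i^{1/2}\Lambda_iA_iH_i\|}{\lambda_i}.$$

**Theorem 4.** *Under Assumptions 1–5 and (3), the protocol (4)–(9) solves Problem ACMCA. More precisely, for every $a>0$ we have $\|e(t)\|\le c$ for all $t\ge0$, and every solution satisfies*
$$\limsup_{t\to\infty}\|e_i(t)\|\le b_i\bar d.$$
*If $B_i$ has full row rank, then $b_i\le\|C_i\|/\sigma_{\min}(P_iB_i)$.*

**Proof.** Solutions exist for all time, since (4), (5) and (7) form a cascade of linear equations and (9) is locally Lipschitz with linear growth in $(x_i,\hat\rho_i)$.

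Fix a follower and drop its index. Write
$$\rho=\hat\rho,\qquad r=\|s\|,\qquad \psi(r)=\frac{r}{r+\omega},\qquad \tilde\chi=\chi-\hat\chi,\qquad \bar A=A+BK.$$
Then $\dot\rho\ge r\ge0$, and $\bar A^TP+P\bar A\le-Q$ by (8). Substitution gives
$$\dot\epsilon=\bar A\epsilon+B\tilde\chi+w, \tag{10}$$
$$w=(A\hat\Pi+B\hat\Gamma-\hat\Pi S-\dot{\hat\Pi})\zeta-\hat\Pi(\dot{\tilde\zeta}-S\tilde\zeta),\qquad e-C\epsilon=(C\hat\Pi-R)\zeta+R\tilde\zeta.$$
By Theorems 2 and 3, both $w$ and $e-C\epsilon$ decay.

Replacing $\chi$ by its orthogonal projection onto the range of $B^T$ affects neither (10) nor Assumption 5. Since $\hat\chi$ already lies in that range, we may assume that $\|\tilde\chi\|\le c\|B\tilde\chi\|$.

*Step 1: $r$ controls $\epsilon$.* Write $\epsilon=\eta+Hs$ with $\eta=\Lambda\epsilon$. Since $\Lambda B=0$, we have $\dot\eta=\Lambda(A\eta+AHs+w)$. Since $B^TP\eta=0$, (8) gives $\eta^TP\Lambda A\eta=\eta^TPA\eta=-\frac12\eta^TQ\eta$. Hence
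$$\frac{d}{dt}\|\eta\|_P\le-\lambda\|\eta\|_P+\|P^{1/2}\Lambda AH\|\,r+c\|w\|, \tag{11}$$
and so
$$\|\epsilon(t)\|\le c\Big(1+\max_{[0,t]}r\Big),\qquad \limsup\|e\|\le b\,\limsup r. \tag{12}$$
If $B$ has full row rank, then $\Lambda=0$ and $H=(B^TP)^+$, which gives the last assertion of the theorem. It remains to prove that $r\le c$ and $\limsup r\le\bar d$.

*Step 2: the energy estimate.* Let $v=\bar A\epsilon+B\tilde\chi$. It is locally Lipschitz, and $\dot\epsilon=v+w$. The map $\phi$ is $C^1$, and its Jacobian is symmetric with eigenvalues among $1/(r+\omega)$ and $\omega/(r+\omega)^2$. Thus $D=PB\phi'(s)B^TP$ satisfies $0\le D\le cI$, and
$$P\dot v=P\bar A(v+w)+PB\dot\chi-\dot\rho\,PB\phi(s)-\rho D(v+w).$$
Consider the energy
$$E=\tfrac12v^TPv+\int_0^rh(\xi)\psi(\xi)\,d\xi.$$
The integral has gradient $h(r)\phi(s)=\dot\rho\,\phi(s)$ with respect to $s$, and $\dot s=B^TP(v+w)$. The two terms $\dot\rho\,v^TPB\phi(s)$ therefore cancel, leaving
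$$\begin{aligned}\dot E&=v^TP\bar A(v+w)+v^TPB\dot\chi+\dot\rho\,\phi(s)^TB^TPw-\rho\,v^TD(v+w)\\&\le c_1-c_2\|v\|^2+c\dot\rho+c\rho\|w\|^2\end{aligned}$$
for some constants $c_1,c_2>0$. We used the boundedness of $w$, $\dot\chi$ and $\phi$, together with $-v^TD(v+w)\le\frac14w^TDw$.

If $r\ge1$, then $c_1\le c_1\dot\rho$. If $r\le1$ and $E$ exceeds a large constant $E_*\ge E(0)$, then $c_1\le c_2\|v\|^2$. Consequently,
$$\dot E\le c\dot\rho+c\rho\|w\|^2\qquad\text{whenever }E>E_*.$$
Integrate from the last time at which $E\le E_*$. Since $\rho$ is nonnegative and nondecreasing and $\int_0^\infty\|w\|^2\le c$, we get $E\le c(1+\rho)$.

Because $h(\xi)\psi(\xi)\ge\xi-\omega$, this bounds $\|v\|$ and $r$ by $c\sqrt{1+\rho}$. The same bound follows for $\epsilon$ by (12), and then for $B\tilde\chi=v-\bar A\epsilon$. Thus
$$\|v\|+r+\|\tilde\chi\|\le c\sqrt{1+\rho}. \tag{13}$$

*Step 3: a large gain confines $r$.* Let $z=\|\chi\|-\psi(\bar d)\rho$, and note that $\|\hat\chi\|=\psi(r)\rho$.

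- When $r\le\bar d$, we have $z\le\|\chi\|-\|\hat\chi\|\le\|\tilde\chi\|$.
- When $r>\bar d$, we have $\dot z\le\bar d-\psi(\bar d)(\bar d+2\omega)<0$.

Hence $z(t)\le\max\{z(0),\max_{[0,t]}\|\tilde\chi\|\}$. With (13), this gives
$$\rho\,\big(\psi(r)-\psi(\bar d)\big)\le z+\|\tilde\chi\|\le c\sqrt{1+\rho}.$$
As $\psi$ is strictly increasing, for each $\delta>0$ there is a constant $\rho_\delta$ such that
$$\rho\ge\rho_\delta\quad\Longrightarrow\quad r\le\bar d+\delta. \tag{14}$$
Using (13) when $\rho\le\rho_1$, and (14) with $\delta=1$ otherwise, we obtain $r\le c$.

If $\rho\to\infty$, then (14) gives $\limsup r\le\bar d$. If $\rho$ is bounded, then $r\le\dot\rho$ is integrable and $\dot s=B^TP(v+w)$ is bounded by (13). In that case $r\to0$ by Barbalat's lemma. ∎

**Remark 1 (gains).** The conditions on the gains can be met for every $\tau_a>1$. Only (6) needs checking. Its first relation is the Lyapunov equation
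$$(S+\tfrac{\alpha_1}2I)\bar P^{-1}+\bar P^{-1}(S+\tfrac{\alpha_1}2I)^T=\mu_2^2I,$$
which has a positive definite solution by Assumption 2. As $\alpha_1\to\infty$, we have $\alpha_1\bar P^{-1}\to\mu_2^2I$. So (6) holds with $\alpha_2=2\|S\|+1$ and $\alpha_1$ large.

The conditions of [1, Theorems 2 and 3] imply (6) and the inequality in (7), our $\alpha_j$ being their $\tilde\alpha_j$. The proof of [1, Theorem 1] uses
$$\tfrac12\mu_1(1-1/\tau_a)\lambda_{\min}(\Omega\Theta^{-1})>\|S\|,$$
which implies the inequality in (4) by (2). The statement of that theorem omits the factor $\frac12$; see Example 1. The choice $\Theta=\operatorname{diag}(\Psi^{-1}\mathbf 1)$ of [1] is covered whenever it makes $\Omega>0$, as the design there requires.

The next two remarks are extensions and are not needed for Theorem 4.

**Remark 2 (negative initial gain).** Theorem 4 also holds if $\rho(0)<0$. Let $[0,t_*)$ be the interval on which $\rho<0$. On it, $\|\hat\chi\|\le a$ and $\int r\le a$, so $\int\|\epsilon\|\le c$ by (11).

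On any unit subinterval, multiply (10) by a fixed nonnegative smooth bump of integral one, and integrate by parts. This bounds an average of $\chi$. Assumption 5 and $\|\chi(0)\|\le a$ then give $\chi=O(1)$ on $[0,t_*)$. Since $\bar A$ is Hurwitz, $\epsilon$ and $\dot\epsilon$ are $O(1)$ there. If $t_*<\infty$, apply Steps 1–3 from $t_*$. Otherwise $r\to0$ by Barbalat's lemma.

**Remark 3 (global uniformity).** For $\rho(0)\ge0$, a single bound in Definition 1 serves for all $a$, with a waiting time depending on $a$. Take $T$ large in terms of $a$. If $\rho(T)\ge\rho_1$, then $r\le\bar d+1$ from time $T$ on, and (11) gives such a bound for $t\ge2T$.

Otherwise $\int_0^Tr\le\rho_1$. By (11) and (13), the function $\|\epsilon\|+\|\hat\chi\|$ then has integral and Lipschitz constant at most $c$ on $[0,T]$. It is therefore at most $1$ on some interval $[t_1,t_1+1]\subset[T/2,T]$. Also $\|w(t)\|\le e^{-\beta(t-t_1)}$ for $t\ge t_1$. Integrating (10) over this interval bounds $\chi(t_1)$ independently of $a$. The constants in Steps 1–3 depend on the initial data only through bounds on $w$ and on the starting values of $\epsilon,\chi,\hat\chi$. Restarting at $t_1$ proves the claim.

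## V. Examples

Both examples have one follower and one leader, joined by an edge of weight one, so $\Psi=\Theta=1$ and $\Omega=2$. No DoS attack occurs. We take $\chi(t)=t$, $\bar d=1$, $\rho(0)=0$ and any $\omega>0$. Assumptions 1–5 hold in both.

### A. Example 1: The Printed Observer Threshold

The condition printed in [1, Theorem 1] is
$$\mu_1>\frac{\|S\|}{\lambda_{\min}(\Omega\Theta^{-1})(1-1/\tau_a)}.$$
Let $S=R=A=B=C=1$ and $\tau_a=4$, so that it reads $\mu_1>2/3$. Take $\mu_1=3/4$. The remaining conditions hold with $\mu_2=1$, $\bar P=4$, $\alpha_1=\alpha_2=2$ and $\mu_3=3/2$.

With leader state $e^t$, the differential equations in (4), (5) and (7) have the solution
$$\hat S=1,\quad \hat R=1+e^{-3t/4},\quad \zeta=e^t,\quad \hat\Pi=1+2e^{-3t/4},\quad \hat\Gamma=0.$$
The containment error $e_1$ then satisfies
$$\epsilon=e_1-2e^{t/4},\qquad \dot e_1=e_1+K\epsilon-\hat\chi+t,\qquad K<0.$$
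If $e_1$ were bounded, then eventually $\epsilon<0$ and $\hat\chi\le0$. This would give $\dot e_1\ge e_1+t\to\infty$, a contradiction. So the error is unbounded.

### B. Example 2: The Printed Error Bound

The bound $\bar d\|C_i\|/\sigma_{\min}(P_iB_i)$ is asserted in [1, Remark 6] without a rank condition. Let $S=0$, $R=1$, $Q=I$, $U=1$ and
$$A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad C=\begin{bmatrix}1&0\end{bmatrix},\quad P=\begin{bmatrix}\sqrt3&1\\1&\sqrt3\end{bmatrix}.$$
The asserted bound equals $1/2$. Start the leader and $\zeta$ at zero, so that $\epsilon=(e_1,\dot e_1)^T$ and $s=e_1+\sqrt3\,\dot e_1$.

Since $r$ is bounded, $\rho=O(t)$, and (13) gives $\rho\phi(s)=t+O(\sqrt t)$ as $t\to\infty$. Thus $s=r$ for large $t$, and $\rho\psi(r)/t\to1$.

Suppose that $\limsup|e_1|\le1/2$. Then $\limsup\frac1t\int_0^tr\le1/2$. It follows that $\liminf r\le1/2$. Because $h(r)\le(1+2\omega)r$, it also follows that $\limsup\rho/t\le1/2+\omega$. Therefore
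$$\liminf_{t\to\infty}\frac{\rho\,\psi(r)}t\le\big(\tfrac12+\omega\big)\psi\big(\tfrac12\big)=\tfrac12,$$
a contradiction. Hence $\limsup|e_1|>1/2$.

## VI. Conclusions

The twin-layer protocol of [1] achieves UUB output containment under Assumptions 1–5, the DoS constraint (3), and the gain conditions in (4), (6) and (7), which can always be met. The network contributes only a decaying perturbation to each follower. One energy estimate then controls the adaptive loop, without a claim that the gain eventually dominates the attack. The resulting explicit bound holds for every follower and implies the bound of [1] when the input matrix has full row rank.
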